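# MISHEARING CAN REPLACE A MEDIATOR EXACTLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A voice that says nothing about what a user wants should be worth nothing to the system that hears it. We show that this fails once the user chooses her words. In our model the voice reflects only a mood, drawn afresh each turn and independently of the user's type. Tasks and voices are finite, words are free and simultaneous, there is no deadline, and endless talk is worst for both parties. Voices then fall into two classes. If any two moods either sound alike in law or are never confused, as under deafness or perfect hearing, the voice adds no equilibrium outcome. Every other voice, however faint, replaces a trusted mediator. Each mediated outcome that has strict incentives, and in which all types receive the same set of acts, is exactly the outcome of an exact Nash equilibrium of finite expected length. For almost all payoffs, the whole relative interior of the mediated outcomes is attained. In one family of tasks with $K$ types and payoffs in $[0,1]$, deaf and perfect listeners earn at most $5/K$, while every listener that mishears can earn $1-2/K$. If ending requires mutual consent, the construction also implements every strict correlated equilibrium with product support in any finite two-player game.

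## 1 INTRODUCTION

Spoken agents hear more than words, and the case for listening is that the voice reveals something the decision depends on. Anonymous (2027) make this precise. For a fixed population of users, hearing gains at most $\sqrt{I/2}$ in one decision, where $I$ is what the voice says about the user's type beyond her words. A caller who is tired on one turn and cheerful on the next, for reasons unrelated to her request, has a ceiling of zero.

However, callers adapt to what a system can hear. The same paper's Appendix A.3 lets the user choose her words and studies two kinds of voice. One hears the type and can hurt the system; the other hears the lie and can help it. Both are tied to the type, as is the receiver's signal in the related cheap-talk models (Seidmann, 1990; Lai, 2014; Ishida & Shimizu, 2016).

We ask about a third kind. What is a voice worth when it hears only an irrelevant mood and the words are chosen? The user knows how she feels but not how she sounded, and the system knows how she sounded but not how she feels. Each holds a secret correlated with the other's.

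**A mediator in the voice.** The benchmark is a trusted mediator, who takes the user's report in confidence and recommends an act at random (Myerson, 1982; Forges, 1986). It can persuade a user to speak when she would not speak to the system directly. No irrelevant voice can do better than a mediator.

Two substitutes for a mediator are known. A source of correlated signals designed for the task suffices (Forges, 1985). Noise that was not designed for the task supports cryptographic protocols (Crépeau & Kilian, 1988; Kilian, 2000), but these have a small error and so give approximate equilibria. The error matters here, because words are free and a party will take any gain, however small. We obtain exact equilibria from a fixed, arbitrary source.

**Findings.** Call a voice *noisy* if two moods sound different in law yet can be confused. With free, simultaneous words, no deadline, and a penalty for endless talk, we prove three things.

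First, a voice that is not noisy adds nothing. Every noisy voice attains every strict mediated outcome exactly, and for almost all payoffs it gives the system the mediator's value as a supremum (Theorem 1).

Second, the difference can be almost the whole payoff range. Thus making a noisy voice perfectly clear can cost the system nearly everything (Theorem 2).

Third, when ending requires mutual consent, the same conversation implements the strict correlated equilibria with product support of any finite two-player game (Theorem 3).

Section 2 states the results, Section 3 builds the conversation, and Appendix A gives the proofs.

## 2 PROBLEM FORMULATION

We first define the conversation and the mediator, then say which voices close the gap between them and how wide that gap can be.

**The problem.** We keep the split of the hidden state into a type and an affect state, which we call the mood. The voice depends on the mood alone.

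**Definition 1 (Conversation with chosen words).** A *task* consists of finite sets $\Theta$ of types and $A$ of acts, a full-support prior $\mu$, and payoffs $u,v:\Theta\times A\to[0,1]$ for the system and the user. A *voice* is a law $P$ on a finite set $E\times Z$ with positive marginals.

The user learns her type $\theta$. At each turn $t$, a pair $(e_t,z_t)\sim P$ is drawn independently of the type and the past. The user feels $e_t$ and the system hears $z_t$. Then either the system ends the conversation with an act, or both parties simultaneously say a word from a finite vocabulary. Both have perfect recall and private coins. A conversation that never ends pays both $-1$.

An *equilibrium* is a Nash equilibrium. Its *outcome* $\kappa$ lists, for each type, the law $\kappa_\theta$ of the final act, which we call her *row*. Let $\mathcal E(P)$ be the set of equilibrium outcomes over all finite vocabularies. Write $\mathcal E_0$ for this set when the system is deaf, that is, when $Z$ is a single point.

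Every equilibrium ends almost surely, since otherwise the system would gain by ending at a late fixed turn. The deaf conversation is long cheap talk (Aumann & Hart, 2003) with an ending chosen by the receiver.

Here no voice carries information about the type at the moment it arrives, and $I(\theta;z_1,z_2,\dots)=0$. For users whose words ignore their moods, the ceiling $I(\theta;Z\mid W)$ is zero too.

**The mediator.** An outcome is *mediated* if no type prefers another's row and the system is willing to follow each recommendation:

$$\langle v(\theta,\cdot),\,\kappa_\theta-\kappa_{\theta'}\rangle\ \ge\ 0\quad\text{for all }\theta,\theta', \tag{T}$$

$$\sum_\theta\mu(\theta)\,\kappa_\theta(a)\,[u(\theta,a)-u(\theta,a')]\ \ge\ 0\quad\text{for all }a,a'. \tag{O}$$

These outcomes form a polytope $\mathcal M$. An act is *used* if some row gives it positive probability. A mediated outcome is *strict* if three conditions hold:

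- every row gives every used act positive probability;
- (T) is strict whenever $\kappa_\theta\ne\kappa_{\theta'}$;
- (O) is strict whenever $a$ is used and $a'\ne a$.

**Two classes of voice.** A voice is *noisy* if there are two moods whose laws $P(\cdot\mid e)$ differ but have overlapping supports. Otherwise it is *plain*. Deafness and perfect hearing are plain. A binary voice that names a binary mood correctly with probability $\frac12+\delta$ is noisy for every $0<\delta<\frac12$.

**Theorem 1 (Value of mishearing).**

*(a) For every task and voice, $\mathcal E(P)$ is convex and $\mathcal E_0\subseteq\mathcal E(P)\subseteq\mathcal M$. If $P$ is plain, then $\mathcal E(P)=\mathcal E_0$.*

*(b) If $P$ is noisy, every strict outcome is the outcome of an equilibrium of finite expected length.*

*(c) Fix $\Theta$, $A$ and $\mu$. For all payoffs $(u,v)$ outside a closed set of measure zero and every noisy $P$, the set $\mathcal E(P)$ contains the relative interior of $\mathcal M$. In particular, the supremum of the system's equilibrium payoffs equals its best mediated payoff.*

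Neither the incentives nor the outcome in (b) is approximate. The strength of the voice affects the vocabulary and the length of the conversation, and it does not appear in the conclusion.

**The size of the gap.** Theorem 1 would say little if a mediator added little to unbounded talk.

**Theorem 2 (Mishearing can be worth almost everything).** *For every $K\ge14$ there is a task with $K$ equally likely types in which every equilibrium under a plain voice pays the system at most $5/K$, while every noisy voice has an equilibrium that pays it at least $1-2/K$.*

Proposition A.9 of Anonymous (2027) shows that a more accurate voice can lower the system's payoff from $0.75$ to $0.65$. In Theorem 2 the loss from greater accuracy approaches $1$, and the voice is independent of the type.

**When both parties act.** Drop the type. Let the conversation end at the first turn at which both parties say "stop", and let both then choose acts simultaneously from finite sets, with payoffs in $[0,1]$. Endless talk again pays $-1$. Call a correlated equilibrium *strict* if its support is a product set and each recommended act is the unique best reply to its recommendation.

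**Theorem 3 (Correlation without a mediator).** *In this game, under any noisy voice, every strict correlated equilibrium is exactly the law of the acts in a Nash equilibrium of finite expected length.*

**What survives of the ceiling.** None of this contradicts the fixed-population bounds. In our equilibria the words come to depend on the moods, so the last word and the earlier voices are informative together. A ceiling measured before users adapt does not anticipate this. Information about the mood still limits how far hearing can go.

**Proposition 1 (A ceiling on the mood).** *Let an equilibrium of Definition 1 have finite expected length $\mathbb E\tau$, and put $\iota=I(e;z)\,\mathbb E\tau$. There is a deaf strategy profile whose law of play is within $\sqrt{\iota/2}$ of it in total variation, and from which neither party can gain more than $\sqrt{2\iota}$ ex ante.*

## 3 THE CONSTRUCTION

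The parties wait for a rare block of moods and voices that happens to contain what a mediator would hand out. They must then recognize it together, without revealing its contents and without being tempted to lie. Sections 3.1 to 3.4 take these steps in turn.

We use *public lotteries* throughout (Aumann & Maschler, 1995). Each party says a fair bit per turn, and the sums modulo two are read as the binary digits of a uniform number, until it is clear which of finitely many given intervals contains it. Neither party alone can bias or stall a lottery. A two-way lottery takes at most two turns in expectation.

### 3.1 WHAT MUST THE PARTIES SHARE?

They need a codebook for the system and one key per row for the user. A *device* is a law $Q$ on a finite set $\mathsf I\times\mathsf J$ with positive marginals. In its *closing game*, the user sees $\theta$ and $i$ and says one word $w$ from a finite list. The system sees $j$ and $w$ and acts. A pure profile is a *strict closing equilibrium* if every pair $(j,w)$ has positive probability and every prescribed move is the unique best reply. This property survives small changes in the conditional laws of $Q$.

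**Lemma 1 (Codebook and keys, after Forges, 1985).** *Let $\kappa$ be strict, with at least two distinct rows. There are devices with strict closing equilibria whose outcomes converge to $\kappa$. In them the system takes only acts used by $\kappa$, and types that share a row of $\kappa$ behave alike.*

### 3.2 CAN A FAINT VOICE SUPPLY A DEVICE?

Yes, on rare occasions. First merge moods that induce the same law on $Z$, and voices that induce the same law on $E$. What is discarded is a private coin, and a noisy voice stays noisy. We assume this has been done.

Let a group $\Gamma$ permute $n$ turns. The *orbit* of a block $\mathbf e\in E^n$ or $\mathbf z\in Z^n$ is the set of its rearrangements by $\Gamma$. If $\Gamma$ contains all permutations, naming an orbit means reporting how often each mood occurred. A smaller group allows a more detailed report that still hides something.

**Lemma 2 (A noisy voice contains every device).** *Let $P$ be noisy, $Q$ a device and $\varepsilon>0$. There are $n$, $\Gamma$, orbits $O\subseteq E^n$ and $O'\subseteq Z^n$ with $P^n(O\times O')>0$, and labels $i:O\to\mathsf I$ and $j:O'\to\mathsf J$, such that under $P^n$ conditioned on $O\times O'$:*

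- *the law of $(i,j)$ is within $\varepsilon$ of $Q$;*
- *given any $\mathbf e\in O$, the law of $j$ is within $\varepsilon$ of $Q(\cdot\mid i(\mathbf e))$;*
- *given any $\mathbf z\in O'$, the law of $i$ is within $\varepsilon$ of $Q(\cdot\mid j(\mathbf z))$.*

*Blocks in $O$ contain only two moods, and blocks in $O'$ only two voices.*

### 3.3 WHY WOULD ANYONE NAME THE TRUE ORBIT?

Because a single score makes honesty optimal for both. Let $R(o,o')=P^n(o\times o')$ be the law of the two orbits. The score is their pointwise mutual information. This is a difference of two log-losses, with and without the other party's report, and it is a proper scoring rule for each reporter.

**Lemma 3 (One score for both parties).** *For the orbits of Lemma 2 there are $g\in(0,1]$ and a score $s(o,o')\in[-\frac12,\frac12]$ of mean zero under $R$ with the following property. Given any block $\mathbf e$, if the system reports truthfully, naming the true orbit maximizes the expected score. If exactly one of the true and named orbits is $O$, the expected score falls by at least $g$. The same holds for the system and $O'$.*

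### 3.4 WHO PAYS THE SCORE?

Nobody, since there is no money. The score moves the odds between a better and a worse ending.

Suppose one device has two strict closing equilibria, $+$ and $-$, and that the system and every type strictly prefer $+$. Apply Lemma 2 with $\varepsilon$ small enough that both remain strict, and remain so ranked, when played on the labels of a block drawn from $O\times O'$. For the system or any one type, write $V^\pm$ for the two payoffs on such a block. Let $D>0$ be the least of the differences $V^+-V^-$.

The parties keep a public number $x_k\in(0,1)$, starting from $x_0=\frac12$. Put $\Delta_k=k^{-2/3}x_{k-1}(1-x_{k-1})$. Round $k$ has four steps.

1. They let $n$ turns pass, ignoring the words, and so collect blocks $\mathbf e$ and $\mathbf z$.
2. They simultaneously name their orbits, $o$ and $o'$.
3. They set $x_k=x_{k-1}+\Delta_k\,s(o,o')$.
4. If $(o,o')=(O,O')$, a public lottery says "close" with probability $gD\Delta_k$. In that event a second lottery picks $+$ with probability $x_k$ and $-$ otherwise, and they play that closing equilibrium on this block. In every other case a new round begins.

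A word that does not fit the current step is read as a fixed word that does. If the system fails to end after the closing word, the user repeats one fixed word forever.

**Lemma 4 (The conversation is an equilibrium).** *These strategies form an equilibrium of finite expected length. Its outcome is the average of the two closing outcomes.*

The idea is that a lie can pay only if the block is used, whereas it is scored in every round. The chance of use is therefore kept proportional to the step $\Delta_k$. The steps are square-summable, which keeps $x_k$ away from $0$ and $1$. They are not summable, which makes the conversation end. No incredible threat is needed between rounds: whatever has been said, play from the start of a round is again an equilibrium under the prior.

**Limitations.** The conversation uses a large vocabulary, can be extremely long, and relies on simultaneous speech, free turns and a commonly known $P$. We show that these equilibria exist, and make no claim that people would find them. The system's best mediated outcome usually lies on the boundary of $\mathcal M$, where we approach it without proving that it is attained. For the exceptional payoffs of Theorem 1(c), we do not know whether $\mathcal E(P)$ is dense in $\mathcal M$. The proofs are not machine-checked.

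## 4 RELATED WORK

**Replacing a mediator.** Forges (1985) shows that cheap talk with a correlation device attains the mediated payoffs of a sender–receiver game; see also Blume (2012). Vida & Forges (2013) extend this to general two-player games, using talk without a deadline. Their devices are built for the target outcome, whereas our source is given in advance. Vida & Āzacis (2013) use a fixed machine, which receives private inputs from both players. Bárány (1992) needs no device but needs at least four players. Blume et al. (2007) and Goltsman et al. (2009) show that a suitably tuned noisy channel attains the mediated optimum of the uniform-quadratic model. Mediation can beat long cheap talk (Arieli et al., 2023; Corrao & Dai, 2023), but we know of no earlier example in which the receiver's gap approaches the whole payoff range.

**Cryptography from noise.** Noise yields oblivious transfer, and hence secure computation with vanishing error (Crépeau & Kilian, 1988; Kilian, 2000; Nascimento & Winter, 2008). An approximate-equilibrium version of Theorem 1(b) is thus to be expected, and we do not claim it as new. Dodis et al. (2000) replace the mediator for computationally bounded players. The line between plain and noisy is also known: plain laws are those that two parties can sample securely by talk alone (Wang et al., 2013). Our contribution is to remove the error from both the incentives and the outcome, for every noisy source.

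**Lineage.** The device of Lemma 1 is a variant of Forges's. Conditioning on a rare acceptance event appears in zero-communication reductions (Narayanan et al., 2020). Scoring one report against another is peer prediction (Miller et al., 2005), and the use of mutual information for it follows Kong & Schoenebeck (2018). Paying with continuation values is standard in repeated games (Fudenberg et al., 1994). Lemma 5 rests on generic continuity, in the spirit of Blume & Zame (1994), and Proposition 1 adapts the fake-voice argument of Anonymous (2027). What we add is the use of orbits as reports that can be scored exactly while keeping the device secret, and a rule for ending whose probability follows the size of the score.

## 5 CONCLUSION

We asked what an irrelevant voice is worth when the user chooses her words. In a free conversation without a deadline and for almost all payoffs, the answer takes two values. A plain voice is worth nothing, and a noisy voice is worth as much as a mediator, as a supremum over exact equilibria. The difference can be almost the entire payoff range. A ceiling of zero therefore describes the users on whom it was measured, and it does not bound what hearing is worth after they adapt.

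## A PROOFS

Write $\bar\kappa=\sum_\theta\mu(\theta)\kappa_\theta$ for the average row, $V_0$ for the system's best payoff under the prior, and $\mathbf 1_\theta$ for the indicator vector of $\theta$.

### A.1 THE LEMMAS OF SECTION 3

*Proof of Lemma 1.* Let $B$ be the set of used acts and $\kappa_1,\dots,\kappa_\ell$ the distinct rows. Take $N$ words, and integers $N_a$ summing to $N$ with $N_a/N\to\bar\kappa(a)$ for $a\in B$.

The system's signal is a codebook $f:[N]\to B$ that takes each value $a$ exactly $N_a$ times. The user's signal is a list $(w_1,\dots,w_\ell)$ of distinct words. Their law is

$$Q(w_1,\dots,w_\ell;f)\ \propto\ \prod_{r=1}^{\ell}\frac{\kappa_r(f(w_r))}{\bar\kappa(f(w_r))}.$$

A type with row $r$ says $w_r$, and the system answers $w$ with $f(w)$. The law $Q$ is invariant under permutations of the words.

Fix the list and a word $w$ outside it. The law of $(f(w_1),\dots,f(w_\ell),f(w))$ does not depend on these choices. Under a uniform codebook it tends to $\bar\kappa^{\otimes(\ell+1)}$, so under $Q$ it tends to $\kappa_1\otimes\dots\otimes\kappa_\ell\otimes\bar\kappa$. Each type strictly prefers her row to every other row, and hence to $\bar\kappa$. So for large $N$ her key is her unique best word.

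Let $\kappa^N_r$ be the law of $f(w_r)$, so that $\kappa^N\to\kappa$. Permutations act transitively on codebooks, and those that fix $f$ act transitively on each set $f^{-1}(a)$. Hence

$$Q(w_r=w\mid f)=\kappa_r^N(f(w))/N_{f(w)}>0 .$$

The system's posterior after $(f,w)$ is therefore the posterior that $\kappa^N$ induces after the act $f(w)$. By strictness of (O), that act is the unique best reply for large $N$. □

*Proof of Lemma 2.* Take two moods with different but overlapping laws, a voice $z_0$ in the overlap, and a voice $z_1$ at which their likelihood ratio differs from that at $z_0$. Write $P_{ab}=P(e_a,z_b)$, naming the two moods $e_0,e_1$ so that $P_{11}/P_{10}<P_{01}/P_{00}$. Then $P_{00},P_{10},P_{01}>0$ and

$$\Lambda=\frac{P_{00}P_{11}}{P_{10}P_{01}}\in[0,1).$$

By approximation, assume that the entries of $Q$ are multiples of $1/L$. Let $\mathcal I\subseteq\mathsf I^L$ and $\mathcal J\subseteq\mathsf J^L$ be the sets of strings whose empirical laws are the two marginals of $Q$. Say that $\alpha\in\mathcal I$ and $\beta\in\mathcal J$ are *linked* if their joint empirical law is $Q$. The group $\Gamma$ of permutations of the $L$ positions acts transitively on $\mathcal I$ and on $\mathcal J$, and it preserves links.

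Draw a linked pair uniformly. By symmetry among positions, $(\alpha_1,\beta_1)\sim Q$. By symmetry among positions that carry the same letter of $\alpha$, the law of $\beta_1$ given all of $\alpha$ is $Q(\cdot\mid\alpha_1)$. Likewise the law of $\alpha_1$ given $\beta$ is $Q(\cdot\mid\beta_1)$.

Index the turns by $(\mathcal I\sqcup\mathcal J)\times[m]$, with $\Gamma$ acting on the first factor. Define

$$S_\alpha=\{\alpha\}\times[m],\qquad T_\beta=\big(\{\beta\}\cup\{\alpha:\alpha\text{ is not linked to }\beta\}\big)\times[m].$$

Let $\mathbf e^\alpha$ equal $e_1$ on $S_\alpha$ and $e_0$ elsewhere. Let $\mathbf z^\beta$ equal $z_1$ on $T_\beta$ and $z_0$ elsewhere. Both maps are injective and commute with $\Gamma$, so their images are orbits $O$ and $O'$. Label these blocks by $\alpha_1$ and $\beta_1$. We have

$$P^n(\mathbf e^\alpha,\mathbf z^\beta)=P_{00}^{\,n}\Big(\frac{P_{10}}{P_{00}}\Big)^{|S_\alpha|}\Big(\frac{P_{01}}{P_{00}}\Big)^{|T_\beta|}\Lambda^{|S_\alpha\cap T_\beta|},$$

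with $0^0=1$. The sizes $|S_\alpha|$ and $|T_\beta|$ are constant by transitivity. The intersection has size $0$ for linked pairs and $m$ otherwise. So as $m\to\infty$, the conditional law on $O\times O'$ tends to the uniform law on linked pairs. □

*Proof of Lemma 3.* Since $P^n$ is invariant under $\Gamma$, the law of the system's orbit given $\mathbf e\in o$ is $R(\cdot\mid o)$. Define

$$s_0(o,o')=\log\frac{R(o,o')}{R(o)R(o')}$$

where $R(o,o')>0$, and $s_0=-C$ elsewhere. Naming $\hat o$ instead of the true orbit $o$ loses

$$\sum_{o'}R(o'\mid o)\,[s_0(o,o')-s_0(\hat o,o')].$$

If $R(\cdot\mid o)\ll R(\cdot\mid\hat o)$, this equals $\mathrm{KL}\big(R(\cdot\mid o)\,\|\,R(\cdot\mid\hat o)\big)$. Otherwise it is positive once $C$ is large. So the loss is nonnegative, and it is zero only if the two conditional laws coincide.

It remains to show that $R(\cdot\mid o)=R(\cdot\mid O)$ forces $o=O$. The laws of $\mathbf z$ given $o$ and given $O$ are $\Gamma$-invariant and assign the same mass to each orbit, so they are equal. Given $\mathbf e$, the counts of the letters in $\mathbf z$ have generating polynomial

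$$\prod_{t=1}^n\Big(\sum_zP(z\mid e_t)\,y_z\Big),$$

which is the same for all blocks in one orbit. After merging, distinct moods give non-proportional linear forms. By unique factorization, the blocks in $o$ contain the same moods as those in $O$, namely $e_0$ and $e_1$.

The laws $P(\cdot\mid e_0)$ and $P(\cdot\mid e_1)$ are linearly independent, and hence so are their $2^n$ tensor products. Two equal mixtures of these products have the same weights, so $o=O$.

The argument for the system is symmetric. Center and rescale $s_0$ to obtain $s$, and let $g$ be the least of the finitely many positive losses. □

*Proof of Lemma 4.* Fix the system or one type as the deviator, and let the other party follow the rules. Put $F(x)=V^-+x(V^+-V^-)$. Let $Y_k$ be the deviator's final payoff if the conversation has ended or closed by round $k$, and $F(x_k)$ otherwise.

*One round.* We show that $Y_k$ is a supermartingale under any deviation and a martingale under none.

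Before the closing word, the user's behavior does not depend on her type. A system that ends earlier therefore earns at most $V_0$. It earns at least as much by continuing and, if the round closes, taking the best act under the prior, because $F\ge V^-\ge V_0$. So we may ignore early endings. Lotteries cannot be influenced, and earlier signals say nothing about the current block. What remains is the choice of a report and of a move in the closing game.

Condition on the deviator's block and write

$$Y_k=F(x_k)+\mathbf 1[\text{round }k\text{ closes}]\,\big(\text{closing payoff}-F(x_k)\big).$$

Call $O$, or $O'$ for the system, the special orbit. The second term vanishes unless the deviator names it. The expectation of that term is at most $gD\Delta_k$ under any play, and at least $-gD\Delta_k$ under prescribed play. There are three cases.

- *The report is true.* The first term is as under prescribed play. If the round closes, the block has the law of Lemma 2, so the prescribed move is optimal.
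- *The report is false, and neither the true nor the named orbit is special.* The second term is zero under both reports. By Lemma 3, the first does not rise in expectation.
- *The report is false, and one of the two orbits is special.* By Lemma 3, the first term falls in expectation by at least $(V^+-V^-)\Delta_kg\ge gD\Delta_k$. The second is zero under one of the two reports, so it rises by at most $gD\Delta_k$.

Prescribed play is thus optimal in the round. Under it the score has mean zero, and a closing pays $F(x_k)$ on average. So its expected value is $F(x_{k-1})$.

Endless talk pays $-1$, which is below $F$. The payoff of any deviation is therefore at most $\liminf_k Y_k$, and its expectation is at most $F(\frac12)$.

*Length.* Under prescribed play, extend $x_k$ to all $k$ by ignoring closings. Then $x_k=x_{k-1}(1+y_k)$, where $y_k$ has conditional mean zero and $|y_k|\le\frac12k^{-2/3}$. For $|y|\le\frac12$ we have $(1+y)^{-4}\le1-4y+Cy^2$ for a constant $C$. Since $\sum_k k^{-4/3}<\infty$, the submartingale $x_k^{-4}$ has bounded expectation. The same holds for $(1-x_k)^{-4}$. By Doob's maximal inequality,

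$$\Pr\Big[\min_{j<k}\min(x_j,1-x_j)<k^{-3/10}\Big]=O(k^{-6/5}).$$

Outside this event, $\Delta_j\ge\frac12j^{-2/3}k^{-3/10}$ for all $j\le k$. Let $U_j$ be the uniform number of round $j$'s first lottery. The events that round $j$ has orbits $(O,O')$ and $U_j<\frac12gDj^{-2/3}k^{-3/10}$ are independent. Since $\sum_{j\le k}j^{-2/3}\ge k^{1/3}$, the probability of surviving $k$ rounds is at most

$$O(k^{-6/5})+\exp\big(-\tfrac12R(O,O')\,gD\,k^{1/30}\big).$$

This is summable, and rounds have bounded expected length. So the conversation has finite expected length, and prescribed play earns exactly $F(\frac12)$. The same argument applies from any round and any $x\in(0,1)$.

*Outcome.* By optional stopping, the mean of $x_k$ at the closing round is $\frac12$. Given the public history up to the closing word, the block has law $P^n$ conditioned on $O\times O'$. So the outcome is the average of the two closing outcomes. □

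### A.2 THE DICHOTOMY

*Proof of Theorem 1(a).* In any equilibrium a type can imitate another, which gives (T). The system can replace its final act $a$ by $a'$, which gives (O). So $\mathcal E(P)\subseteq\mathcal M$.

A deaf equilibrium remains one under $P$ if both parties ignore their signals, since a lone deviator's signals are then private coins. For convexity, open with a public lottery between two equilibria. Ending during the lottery earns the system at most $V_0$, which every equilibrium already gives it.

Let $P$ be plain, and group the moods that induce the same law on $Z$. The group $c$ of the current mood is a function of $z$ as well as of $e$, and $e$ and $z$ are independent given $c$. Deaf parties can thus simulate a turn by drawing $c$ in a public lottery and then drawing their own signals privately given $c$. A deviator in the simulation could generate everything she sees from her own signal in the original conversation, so she gains nothing. Hence $\mathcal E(P)\subseteq\mathcal E_0$. □

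*Proof of Theorem 1(b).* If all rows are equal, strictness means that the only used act is the best act under the prior, and the system can take it at once.

Otherwise, let $\mathcal H$ be the affine space of outcomes that use only acts used by $\kappa$, and in which types that share a row of $\kappa$ still share a row. All outcomes in $\mathcal H$ near $\kappa$ are strict.

For small $\gamma>0$, define the strict outcome $\kappa^-_\theta=(1-\gamma)\kappa_\theta+\gamma\bar\kappa$. Every type strictly prefers $\kappa$ to $\kappa^-$, because she strictly prefers her row to $\bar\kappa$. So does the system. Indeed, giving $\bar\kappa$ to all types pays it at most $V_0$, while $\kappa$ pays more than $V_0$, since (O) is strict and at least two acts are used.

Apply Lemma 1 to $\kappa$ and to $\kappa^-$, closely enough to keep these preferences, and take the product of the two devices. Each closing equilibrium ignores the other factor and remains strict. Lemma 4 now gives equilibria of finite expected length whose outcomes lie in $\mathcal H$ and, as $\gamma$ and the approximation errors shrink, converge to $\kappa$.

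The same applies to every point of a neighborhood of $\kappa$ in $\mathcal H$. So such equilibrium outcomes are dense in that neighborhood, and $\kappa$ is a convex combination of finitely many of them. An opening lottery attains $\kappa$ exactly. □

**Lemma 5 (Strict outcomes are generically dense).** *Fix $\Theta$, $A$ and $\mu$. Outside the zero set of a nonzero polynomial in $(u,v)$, the strict outcomes are dense in $\mathcal M$.*

*Proof.* Write $\mathcal M(u,v)$ as a system of linear inequalities, including nonnegativity and normalization. Exclude the payoffs at which some minor of its augmented matrix vanishes without being identically zero. Exclude also those at which:

- two acts pay the system the same under the prior;
- some type is indifferent between two acts;
- for some two types and three acts, the two payoff vectors and the constant vector are linearly dependent.

Near any remaining $(u,v)$, all minors keep their signs. By Cramer's rule, the coordinates and slacks of the vertices are ratios of minors, up to sign. So the vertices move continuously and keep the same zero entries.

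Let $\kappa$ be in the relative interior of $\mathcal M$. Any constraint that is strict somewhere on $\mathcal M$ is strict at $\kappa$. Let $B$ be the set of acts it uses, with posteriors $p_a$.

*Step 1: (O) is strict for $a\in B$, unless $a'\in B$ and $p_{a'}=p_a$.* Put $\phi(\theta,a)=|p_a-\mathbf 1_\theta|^2$ for $a\in B$, and $\phi(\theta,a)=3$ otherwise. As $\varepsilon\downarrow0$, there are outcomes $\kappa^\varepsilon\in\mathcal M(u+\varepsilon\phi,v)$ that converge to $\kappa$ and use the same acts. They satisfy

$$\sum_\theta\mu(\theta)\kappa^\varepsilon_\theta(a)[u(\theta,a)-u(\theta,a')]\ \ge\ \varepsilon\sum_\theta\mu(\theta)\kappa^\varepsilon_\theta(a)[\phi(\theta,a')-\phi(\theta,a)].$$

The right side is zero if $a\notin B$, or if $a,a'\in B$ and $p_{a'}=p_a$. In the other cases the sum on the right has a positive limit. The limit is $\bar\kappa(a)|p_a-p_{a'}|^2$ for $a'\in B$, and at least $\bar\kappa(a)$ for $a'\notin B$. So for small $\varepsilon$, the outcome $\kappa^\varepsilon$ lies in $\mathcal M(u,v)$ and satisfies these constraints strictly. They are therefore strict at $\kappa$.

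*Step 2: no two used acts share a posterior.* Suppose some do. Among all the acts with that posterior, let $a$ be best under the prior, and let $a'$ be another. Mix every row of $\kappa$ with the same small probability of $a$.

This preserves (T), and it preserves (O) for recommendations other than $a$. Against acts outside the group, (O) for $a$ was strict and stays so. Against the other acts in the group it becomes strict. So the mixture lies in $\mathcal M$, and (O) for $(a,a')$ must be strict at $\kappa$. But $a'$ is a best reply to $p_{a'}=p_a$, a contradiction.

*Step 3: the rows.* If $|B|=1$, then $\kappa$ is strict. Otherwise, restrict $v(\theta,\cdot)$ to $B$, subtract its mean, and scale it to a unit vector $\hat v_\theta$. Then $\rho_\theta=(\mathbf 1+\hat v_\theta)/|B|$ is a positive probability vector on $B$. Moreover $\langle v(\theta,\cdot),\rho_\theta-\rho_{\theta'}\rangle$ is a positive multiple of $1-\langle\hat v_\theta,\hat v_{\theta'}\rangle\ge0$.

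For small $\eta>0$, the outcome $(1-\eta)\kappa+\eta\rho$ is positive on $B$, satisfies (T), and keeps (O) strict. If $|B|\ge3$, the vectors $\hat v_\theta$ are distinct, so (T) is strict. If $|B|=2$, no type is indifferent between two different rows, so (T) is strict wherever required. □

*Proof of Theorem 1(c).* By (a), (b) and Lemma 5, $\mathcal E(P)$ is a convex dense subset of $\mathcal M$. Such a set contains the relative interior. □

### A.3 THE SIZE OF THE GAP

*Proof of Theorem 2.* The types are $\mathbb Z_K$, with the uniform prior. An act is a guess $a\in\mathbb Z_K$ together with a forecast $q\in\{0,K^{-3},2K^{-3},\dots,1\}^K$. The system earns

$$u(\theta,(a,q))=\Big(1-\frac1K\Big)\mathbf 1[a=\theta]+\frac1K\Big(1-\frac{|q-\mathbf 1_\theta|^2}{K}\Big).$$

At a posterior $p$, its best replies guess a most likely type and round each coordinate of $p$ to a nearest grid point.

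Call the $K$ forecasts $q^b=(1-\frac1K)\mathbf 1_b+K^{-2}\mathbf 1$ *special*. The user's payoff depends only on the forecast. If $q$ is not special, then $v(\theta,q)=1-q(\theta)$. At $q^b$, it is $1$ for type $b$, $\frac12$ for type $b+1$, and $0$ for all other types.

*Noisy voices.* Give type $\theta$ the act $(b,q^b)$ with probability $q^b(\theta)$. The posterior after that act is $q^b$, so the act is the unique best reply. Imitating $\theta'$ pays type $\theta$ a constant plus $(1-\frac1K)\,v(\theta,q^{\theta'})$, which is uniquely maximized at $\theta'=\theta$. The outcome is thus strict, and it pays the system at least $(1-\frac1K)^2\ge1-\frac2K$. Theorem 1(b) applies.

*Plain voices.* By Theorem 1(a), it suffices to consider a deaf equilibrium. By Kuhn's theorem, take behavior strategies that depend only on the words so far and, for the user, on her type. Let $\sigma_\theta$ be the strategy of type $\theta$, and $\pi_\theta$ her payoff. We claim that

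$$\langle v(\theta,\cdot),\kappa_{\theta'}\rangle=\pi_\theta\quad\text{for all }\theta,\theta'. \tag{1}$$

The inequality $\le$ is (T). For the reverse, let type $\theta$ follow $\sigma_{\theta'}$ until turn $T$, or until it is about to say a word that $\sigma_\theta$ would never say at that history. From then on she follows $\sigma_\theta$. Any word in the support of $\sigma_\theta$, followed by $\sigma_\theta$, is optimal at a history that she reaches with positive probability. By backward induction from $T$, this hybrid earns $\pi_\theta$.

Now compare the hybrid with following $\sigma_{\theta'}$ throughout. After a word that $\sigma_\theta$ would never say, the posterior on $\theta$ is zero. The conversation is still on the equilibrium path, so it ends with a forecast that has $q(\theta)=0$. Such a forecast is not special and pays her $1$, the maximum. Hence imitation earns at least as much as the hybrid, except when it lasts until turn $T$. Letting $T\to\infty$ proves (1).

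Define

$$\psi(\theta,q)=3v(\theta+1,q)-2v(\theta-1,q)-v(\theta,q).$$

By (1), its equilibrium mean is $\frac1K\sum_\theta(3\pi_{\theta+1}-2\pi_{\theta-1}-\pi_\theta)=0$.

Let $p$ be the final posterior and $q$ the final forecast, so that $|p(\theta)-q(\theta)|\le\frac12K^{-3}$ for all $\theta$. Put $d(p)=\sum_\theta(p(\theta)-p(\theta+1))^2\le2$. If $q$ is not special, then $\psi(\theta,q)=q(\theta)+2q(\theta-1)-3q(\theta+1)$, and so

$$\sum_\theta p(\theta)\psi(\theta,q)\ \ge\ \sum_\theta p(\theta)^2-\sum_\theta p(\theta)p(\theta+1)-\frac3{K^3}\ =\ \frac{d(p)}2-\frac3{K^3}.$$

If $q=q^b$, then $p(b)\ge1-\frac1K$ and $\psi(b,q)=\frac12$, while $\psi\ge-3$ always. For $K\ge14$, the same sum is then at least $\frac12-\frac{7}{2K}\ge\frac14\ge\frac18d(p)$.

In both cases the sum is at least $\frac18d(p)-3K^{-3}$. Its mean is zero, so $\mathbb E\,d(p)\le24K^{-3}$. Going around the cycle in both directions gives

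$$\max p-\min p\ \le\ \tfrac12\sum_\theta|p(\theta)-p(\theta+1)|\ \le\ \tfrac12\sqrt{K\,d(p)}.$$

Since $\min p\le1/K$, Jensen's inequality yields $\mathbb E\max p\le(1+\sqrt6)/K$. The system earns at most $\mathbb E\max p+1/K<5/K$. □

### A.4 WHEN BOTH ACT, AND THE CEILING ON THE MOOD

*Proof of Theorem 3.* Let $Q$ be a strict correlated equilibrium with marginals $Q_1$ and $Q_2$. If one party uses a single act, then by strictness so does the other. In that case $Q$ is a pure Nash equilibrium, and they stop at once.

Otherwise, each party earns strictly more under $Q$ than from any fixed act, and hence more than under $Q_1\otimes Q_2$. For small $\gamma>0$, the law $Q^-=(1-\gamma)Q+\gamma\,Q_1\otimes Q_2$ is thus a strict correlated equilibrium with the same support, and it is strictly worse for both.

Use the device $Q\otimes Q^-$. In closing equilibrium $+$, each party plays the act that the first factor recommends, and in $-$ the act that the second recommends. Both remain strict on the blocks of Lemma 2 when $\varepsilon$ is small.

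Run the rounds of Section 3.4. A party says "stop" only once a round has closed, and she repeats it until the other agrees. A lone deviator cannot end early and learns nothing by delaying. The proof of Lemma 4 therefore applies, with its remark on early endings omitted.

This gives equilibria of finite expected length whose laws have support within that of $Q$ and converge to $Q$. All nearby laws on that support are also strict correlated equilibria, so the attained laws are dense in a neighborhood of $Q$. An opening lottery attains $Q$ exactly. □

*Proof of Proposition 1.* Run the same strategies, but draw $e_t$ and $z_t$ independently from their marginals. Both signals are now private coins, so this is a deaf profile. By the chain rule, the divergence of the true law of play from the new one is $I(e;z)\,\mathbb E\tau=\iota$. Pinsker's inequality bounds their total variation by $\sqrt{\iota/2}$. Payoffs lie in $[-1,1]$, so each party's payoff changes by at most $\sqrt{2\iota}$.

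A party can reproduce any deviation from the deaf profile in the original conversation, by ignoring her real signals and drawing false ones. Such a deviation therefore earns at most her equilibrium payoff, which exceeds her payoff in the deaf profile by at most $\sqrt{2\iota}$. □
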